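# A Single Neuron in Pseudo-Random Number Generation: Optimal Period up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold neuron that is fed its own last $k$ outputs is the simplest autoregressive model. How long it can run before repeating has been studied since the 1980s. The trivial upper bound is $2^k$, and the longest periods reported in that literature are $\exp(\Theta(\sqrt{k\log k}))$. In this paper we show that the answer is $2^k/k^{O(1)}$. The same holds for transients, and both statements remain true when all weights are positive or all are negative. For positive weights the polynomial loss in the period is necessary. The proof adapts the Chain-of-Thought simulation of the Mersenne Twister that Li and Zeng gave for Transformers. We show that one neuron with $O(\log N)$-bit weights and a window of $N+O(\log N)$ binary tokens can run any generator that updates an $N$-bit state in place.

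## 1 Introduction

The period is the first measure of a pseudo-random number generator (PRNG). A good linear congruential generator (LCG) visits every state of its memory, and the Mersenne Twister (MT) reaches period $2^{19937}-1$ with 19968 stored bits (Matsumoto and Nishimura, 1998).

The same measure applies to deterministic autoregressive models with a finite window, all of which eventually loop. The smallest such model is a single threshold neuron that reads its last $k$ outputs. Caianiello and De Luca (1966) introduced it, and its periods have been studied at least since Cosnard et al. (1988). Tchuente and Tindo (1993) obtained period $\exp(\Theta(\sqrt{k\log k}))$. With positive weights the record is $\exp(\Theta((k\log^2k)^{1/3}))$ (Ndoundam and Tchuente, 2004), and the record for the time to reach a fixed point has the same form (Ndoundam, 2012).

The model has recently returned as a test case for Chain of Thought (CoT) (Joshi et al., 2025). One neuron can simulate circuits with polynomial overhead (Magen et al., 2026), and certain recursions with a constant-factor overhead in the window (Doron-Arad et al., 2026). These simulations surround the useful bits with padding. Any constant fraction of padding costs an exponential factor in the period.

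Li and Zeng (2025) simulate MT by a Transformer with CoT, and their construction suggests how to avoid this cost. It has three features: (1) the output is divided into rounds, each of which recopies the state array; (2) only one word of the array changes in a round; (3) that word is computed by a constant number of word-wide Boolean operations. Copies, shifts and bitwise operations are translation invariant, as is the rule of a neuron. One may therefore hope to pad only a constant number of words and store everything else densely. We use this idea to answer the question: what fraction of its $2^k$ states can a single neuron visit?

**Our result.** First, we prove a simulation theorem with logarithmic *additive* overhead (Theorem 3.4). Every generator that updates $N$ bits in place can be run by a neuron with window $N+O(\log N)$. The weights are polynomially bounded integers, all of the same prescribed sign.

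Second, we determine the extremal dynamics of the model (Theorem 3.5):

- The longest period and the longest transient are $2^k/k^{O(1)}$, for unrestricted weights, for positive weights and for negative weights.
- With positive weights the longest period is $2^{k-\Theta(\log k)}$.
- A neuron with positive weights can take $2^k/k^{O(1)}$ steps to reach a fixed point.

It also follows that computing a distant output is PSPACE-complete (Corollary 3.6).

## 2 Preliminaries

Bits are $\pm1$, with $+1$ meaning true, and $\operatorname{sgn}(0)=+1$. We write $k$ for the window length, $N$ for the number of state bits, $m=2h$ for the word length and $n$ for the number of words, which is even. A *word* is an element of $\{\pm1\}^m$, and its coordinates $0,\dots,m-1$ are its *lanes*. The alternating sequence is $\nu(p)=(-1)^p$.

### 2.1 Autoregressive Neurons

A *neuron* with window $k$ extends $k$ initial tokens by
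$$x_t=\operatorname{sgn}\Big(\sum_{i=1}^k a_ix_{t-i}-\theta\Big).$$
It has *sign* $\sigma\in\{\pm1\}$ if $\sigma a_i>0$ for all $i$. The two cases are called excitatory and inhibitory. The sequence of windows becomes periodic after a number of steps called the *transient*. Let $P(k)$ and $T(k)$ be the largest least period and the largest transient over all neurons and initial windows. Let $P^\sigma(k)$ and $T^\sigma(k)$ be the maxima over neurons of sign $\sigma$. All are at most $2^k$.

### 2.2 In-place Generators

An *in-place generator* is a fixed deterministic Turing machine with a state tape of $N$ bits and $O(\log N)$ further work cells. Initially the state tape holds the seed, and the work cells may hold parameters. One control state is the *checkpoint*. The *stream* is the sequence of contents of the state tape at the visits to the checkpoint.

The LCG $y\leftarrow 5y+1\bmod 2^N$ is in place, since one pass with a bounded carry performs the update. It has period $2^N$, as does every LCG modulo $2^N$ with odd increment and multiplier $1\bmod4$ (Hull and Dobell, 1962). MT with word size $O(\log N)$ is also in place, since a step reads three words of the array and overwrites one.

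### 2.3 Word Machines

A word is *$\delta$-balanced* if, in every interval of lanes, the sum over the even lanes and the sum over the odd lanes each have absolute value at most $\delta h/2$.

**Drum machines.** A *drum machine* is a fixed deterministic Turing machine with a constant number of binary tapes of $m$ cells, whose ends it can sense. It also has a memory of words $U_0,\dots,U_{n-1}$, where $nm<2^m$. A *read* returns lane $j$ of $U_a$, where $a$ is written on an address tape and $j$ is the position of a designated head. A *write* replaces $U_a$ by the content of a data tape.

**Queue machines.** A *queue machine* has a constant number of one-word registers and a queue of words $u_1,\dots,u_n$. In each step, a circuit with a constant number of gates takes the registers and $u_1,u_2$ as inputs. Designated gates give the new registers and two words $v_1,v_2$. The queue becomes $u_3,\dots,u_n,v_1,v_2$.

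Write $\bar z$ for the word $z$ extended to $\mathbb Z$ by $\nu$. An ordinary gate computes
$$y(j)=\operatorname{sgn}\Big(\sum_a\sum_{|d|<m}\varphi_{a,d}\,\bar z_a(j+d)+\gamma\,\nu(j)\Big),\qquad 0\le j<m,$$
where the $z_a$ are inputs or earlier gates, the $\varphi_{a,d}$ are nonnegative integers and $\gamma$ is an integer.

One further gate is the *probe*. Its lane $0$ is the sign of an integer $\gamma$ plus a nonnegative integer combination of lanes of inputs, earlier gates and $u_3,\dots,u_n$. Its other lanes are arbitrary and must not affect the result of the step.

The argument of $\operatorname{sgn}$ in a gate must never be zero during a run. The *size* of a gate is $|\gamma|$ plus the sum of its other coefficients, and must be polynomial in $nm$.

## 3 PRNGs via a Single Neuron

All proofs are constructive. We pass from a generator to a drum machine, then to a queue machine, and then to a neuron. The lemmas are proved in Appendix B and the theorems in Appendix C.

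### 3.1 Main Theoretical Results

**Lemma 3.1.** *For every in-place generator there is a drum machine with the following property. For every $\delta>0$ and all large $N$, there are $m=\Theta(\log N)$ and $n$ with $N\le nm<N+2m$ for which the machine simulates each step of the generator in $\mathrm{poly}(N)$ steps, keeping all memory words $\delta$-balanced. Between simulated steps, the $a$-th word of the state tape is the lanewise product of $U_a$ with a mask held on a fixed tape.*

**Lemma 3.2.** *Every drum machine is simulated, with slowdown $\mathrm{poly}(nm)$, by a queue machine whose queue is always a cyclic rotation of the memory. The numbers of registers and gates do not depend on $m$ or $n$.*

**Lemma 3.3.** *Given the numbers of registers and gates, there are $\delta>0$ and $C$ such that the following holds for every such queue machine with $n\ge C$, every $k\ge nm+Cm$ and each $\sigma$. Some neuron of sign $\sigma$, window $k$ and threshold $0$ reproduces, from a suitable initial window, every run in which all queue words are $\delta$-balanced. That is, its output splits into frames of a fixed length $\Lambda\le k$, and frame $s$, multiplied by $\sigma^s$, displays at fixed positions the registers and the queue after $s$ steps.*

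Combining the three lemmas gives the simulation theorem.

**Theorem 3.4.** *For every in-place generator there is a constant $C$ such that, for all large $N$, all $k\ge N+C\log N$ and each $\sigma$, some neuron of sign $\sigma$ and window $k$, with integer weights of absolute value at most $k^C$, runs the generator in the following sense.*

*For every seed there is an initial window whose output splits into frames of a fixed length at most $k$. Call frame $s$ flagged if its token at one fixed position equals $\sigma^s$. Each bit of the $r$-th element of the stream is the product of two tokens at fixed positions of the $r$-th flagged frame. Each step of the generator takes $\mathrm{poly}(N)$ frames.*

*Proof Sketch.* One large weight copies each frame into the next, shifted by two words. A constant number of marker words, read through averaging filters, cancel this weight at a constant number of places. There, much smaller weights evaluate the gates. The filters also pass over the stored state, but balanced words average to almost zero and are copied intact. The markers regenerate one another by the same mechanism. ∎

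**Theorem 3.5.** *There is a constant $C$ such that, for all large $k$:*

1. *each of $P(k)$, $T(k)$, $P^{\pm}(k)$ and $T^{\pm}(k)$ lies between $2^k/k^C$ and $2^k$;*
2. *$P^+(k)\le 2^k/\sqrt k$, and hence $P^+(k)=2^{k-\Theta(\log k)}$;*
3. *some excitatory neuron has a transient of length at least $2^k/k^C$ that ends in a fixed point.*

*Proof Sketch.* Part 1 applies Theorem 3.4 to an LCG and to a counter. Part 2 is the standard antichain argument for monotone maps. For part 3 we add a long averaging filter, which the machine triggers once it has finished counting. ∎

**Corollary 3.6.** *Given a neuron with integer weights in unary, an initial window and $t$ in binary, deciding whether $x_t=+1$ is PSPACE-complete. This holds for each sign separately.*

*Proof.* Direct simulation uses polynomial space. For hardness, take a deterministic linear-space machine deciding quantified Boolean formulas, and regard its tape, coded in binary, as the state tape. Let the drum machine of Lemma 3.1 stay forever in its accepting or rejecting state. All our constructions take time $\mathrm{poly}(N)$. The computation ends within $2^{O(N)}$ frames. For large $N$, the answer is therefore a lane of the register of the accepting state in frame $2^{N^2}$. ∎

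## 4 Related Work

Work on the single autoregressive neuron falls into three groups.

(1) *Neuronal recurrence equations.* Cosnard et al. (1988) bounded the period for several families of weights. Cosnard et al. (1992) showed how to interleave cycles so as to obtain the least common multiple of their lengths. This underlies the superpolynomial periods of Tchuente and Tindo (1993), the inhibitory and excitatory versions (Ndoundam and Matamala, 2000; Ndoundam and Tchuente, 2004), and the long transients of Ndoundam and Tchuente (2003) and Ndoundam (2012). Those papers use "exponential" for bounds that are $2^{o(k)}$. A network of $k$ neurons with separate weights can have period $2^k$; see Chvátal and Goldsmith (2012).

(2) *Statistical physics.* Eisenstein et al. (1995) and Schröder and Kinzel (1997) call the model the bit generator, and study its cycles for random and sinusoidal weights.

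(3) *Chain of Thought.* Joshi et al. (2025) and Magen et al. (2026) simulate threshold circuits with one neuron. The closest construction is that of Doron-Arad et al. (2026). To determine the VC dimension of the model, they run a recursion on $3r+2$ bits in blocks of $378(r+2)$ tokens. Such an encoding, applied to a counter, should give period $2^{ck}$ for a small constant $c$, with weights of both signs. We therefore do not claim exponential growth alone as the contribution. The contribution is the optimal exponent, the logarithmic overhead and the restriction to one sign.

Several ingredients are borrowed. The round structure and the word-wide gates follow Li and Zeng (2025), although we use none of their lemmas. Spacing gates so that their differences are distinct appears in Doron-Arad et al. (2026). Obtaining a negation monotonically from a known Hamming weight is the slice-function trick of Berkowitz (1982). Choosing a mask that balances the data is a form of guided scrambling (Fair et al., 1991).

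## 5 Conclusion and Future Directions

A single neuron can use all but $O(\log k)$ bits of its window as working memory. Its longest period and transient are therefore within a polynomial factor of the number of states, even when all weights have the same sign. Our constants are very large, so we report no experiments. We also make no claim about the statistical quality of the raw tokens.

Three questions remain: (1) What is the exact power of $k$ lost by $P^+(k)$? (2) Is $P(k)=o(2^k)$? (3) Can integer weights bounded by a constant give period $2^{k-o(k)}$?

# Appendix

The appendix has three parts:

- Appendix A treats the alphabet and the precision of the weights.
- Appendix B proves the three simulation lemmas.
- Appendix C proves the two theorems.

## A Alphabet and Precision

Much of the literature uses tokens in $\{0,1\}$. The substitution $x=2y-1$ changes only the threshold, so periods, transients and signs of weights agree in the two conventions.

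The weights in Appendix B.2 are rational and their absolute values have bounded sum. They have a common denominator equal to a constant times $hS_1S_2S_3S_4S_5$, where the integers $S_\ell$ defined there are polynomial in $k$. Since the threshold is $0$, clearing this denominator gives polynomially bounded integer weights.

## B Technical Lemmas

### B.1 Technical Lemmas for Word Machines

**Proof of Lemma 3.1.** Balance imposes at most $2h^2$ conditions, each on a sum of at most $h$ lanes. By Hoeffding's inequality, a uniformly random word violates a given condition with probability at most $2e^{-\delta^2h/8}$. It is therefore unbalanced with probability at most $m^2e^{-\delta^2m/16}$.

Choose an even $m=\Theta(\log N)$, and the even $n$ with $N\le nm<N+2m$, so that $nm^2e^{-\delta^2m/16}<1$, $nm<2^m$, and the work cells of the generator fit on the tapes. By the union bound, for any words $V_0,\dots,V_{n-1}$ there is a mask $\mu$ for which all lanewise products $V_a\mu$ are $\delta$-balanced.

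Pad the state tape and cut it into words $V_a$. Store $U_a=V_a\mu$ in memory. Keep $\mu$, the head position, $N$, $n$ and $\lfloor\delta h/2\rfloor$ on tapes, so that the program does not depend on $\delta$. A state bit is obtained from one read and one lane of $\mu$.

To change a bit, let $V'_a$ denote the words after the change. Any one of them can be assembled on a tape. Try all masks until a mask $\mu'$ is found for which every $V'_a\mu'$ is balanced. Then, for each $a$ in turn, read $U_a$ and overwrite it with $V'_a\mu'$. Finally replace $\mu$ by $\mu'$. Every memory word is balanced at all times, and the cost is $2^m\mathrm{poly}(nm)=\mathrm{poly}(N)$. ∎

**Proof of Lemma 3.2.**

*Word operations.* Constants are kept in registers. They include the all-true word $\mathbf 1$ and the all-false word $\mathbf 0$, whose lanes are $-1$. Bitwise AND and OR are $\operatorname{sgn}(z+z'+\mathbf 0)$ and $\operatorname{sgn}(z+z'+\mathbf 1)$. A shift is $\operatorname{sgn}\bar z(j\pm1)$, followed by an AND or OR with a constant to set the vacated lane. Since $m$ is even,
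$$\sum_{d=1}^{m-1}\big(\bar z(j-d)+\bar{\mathbf 1}(j-d)\big)+\nu(j)=\sum_{0\le i<j}(z(i)+1)-1,$$
$$\sum_{d=1}^{m-1}\big(\bar z(j+d)+\bar{\mathbf 1}(j+d)\big)+\nu(j)+2\cdot\mathbf 0(j)=\sum_{j<i<m}(z(i)+1)-1.$$
These gates compute prefix OR and suffix OR. Replacing $\bar{\mathbf 1}$ by $\bar{\mathbf 0}$ and adding $2\cdot\mathbf 1(j)$ gives prefix AND and suffix AND. All these arguments are odd. Combining prefix, own lane and suffix broadcasts the OR or AND of a word to all lanes.

This set of operations is closed under De Morgan duality. We store every register together with its negation, so NOT is available for everything computed from registers. A constant number of gates now suffices for an equality test, for selection by a broadcast bit, and for a binary increment, whose carries are a prefix AND.

*Tapes.* Use one register for each tape, a word with a single true lane for each head, and a word $\mathbf 1$ or $\mathbf 0$ for each control state. A scanned symbol is the broadcast OR of (tape AND head), and the ends are sensed in the same way. The transition table is a fixed Boolean function applied bitwise. Tapes and heads are updated by selections and shifts.

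*Memory.* A register $c$ increases by $2$ modulo $n$ in every step, so that $u_1=U_c$ and $u_2=U_{c+1}$. A read or write waits until its address is $c$ or $c+1$. Let $|z|$ be the number of true lanes of $z$. A further register holds $H=\sum_a|U_a|$ in binary, in its lowest $b=\lceil\log_2(nm+1)\rceil$ lanes.

For a read, compute from the registers two words $\pi_1,\pi_2$ that mark the requested lane of $u_1$ or $u_2$. Both are $\mathbf 0$ when no read is due. The requested bit is the broadcast OR of $(u_1\wedge\pi_1)\vee(u_2\wedge\pi_2)$. That bit is false exactly when the odd integer
$$2\Big(|u_1\wedge\neg\pi_1|+|u_2\wedge\neg\pi_2|+\sum_{a\ge3}|u_a|-H\Big)+1$$
is positive. Here $-H$ equals the number written in the lowest $b$ lanes of the negated register, minus $2^b-1$. The expression is therefore a legal probe of polynomial size. Masking out its other lanes and broadcasting gives the negation of the requested bit, so the control receives both polarities.

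For a write of the word $z$, put $v_r=(u_r\wedge\neg w_r)\vee(z\wedge w_r)$, where the broadcast bit $w_r$ says that $u_r$ is now being overwritten. In all other steps this gives $v_r=u_r$. To maintain $H$, modify the program so that before each write it reads the old word and computes the new total on a spare tape. That total is moved into $H$ in the step of the write. The negations of $u_1$ and $u_2$ are never needed. ∎

### B.2 Technical Lemmas for the Neuron

This section proves Lemma 3.3. We define the weights, prove two lemmas about them, and then check every position of a frame.

**Layout.** Let $R=100$. A frame has a constant number $M$ of *stations*, numbered from left to right. Station $i$ has a coarse coordinate $\chi_i$:

- the *entry*, with $\chi=0$;
- the *rear* stations, with $\chi=6$: $R$ markers and two buffers $B_1,B_2$;
- the *front* stations, with $\chi=8$: $R$ markers, one station for each register, two for each of $u_1,u_2$, two for each gate in order of evaluation, and finally two loaders $L_1,L_2$;
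- the *exit*, with $\chi=15$.

Rear and front stations are called *inner*. Fix any integer constant $Q\ge4^{M+2}$, assume $n\ge10^5Q$, and put
$$D=1000m,\qquad \alpha_i=\chi_iQ+4^i,\qquad g_i=(n-6)m+D(\alpha_i-\alpha_1),$$
$$\Lambda=g_M+3m+\tfrac{1-\sigma}2 .$$
All $g_i$ are even. Let $k\ge\Lambda+8QD$, a bound that is $nm+O(m)$. For every integer $p$ define
$$X(s,p)=\sigma^sx_{s\Lambda+p},\qquad e(s,p)=X(s,p)-\nu(p).$$
Note that $X(s-1,\Lambda+p)=\sigma X(s,p)$.

The intended content of $X(s,\cdot)$ on $[0,\Lambda)$ is as follows. The *line* $[0,(n-4)m)$ holds $u_3,\dots,u_{n-2}$, and its last two words start at $g_1$. Inner station $i$ holds a word on $[g_i,g_i+m)$. The cells $[g_M+2m,\Lambda)$ are *junk* and may hold anything. All other cells are *padding* and hold $\nu$.

Each inner station is *old* or *new*, and has a form
$$f_i(q)=\sum_d\varphi_d\,X(s',g_i+q+d)+\gamma\,\nu(q),$$
with integers $\varphi_d\ge0$ and $\gamma$. For an old station $s'=s-1$ and $\sigma_i=1$. For a new station $s'=s$ and $\sigma_i=\sigma$. Lane $q$ is meant to hold $\sigma_i\operatorname{sgn}f_i(q)$, except for the arbitrary lanes of the probe. A *copy* of station $j$ is the form $X(s',g_j+q)$.

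| Station | Type | Form | Word held |
|---|---|---|---|
| marker | old | $-\nu(q)$ | $-\nu$ |
| register | old | copy of the gate giving its next value | the register |
| buffer $B_r$ | old | copy of the gate giving $v_r$ | $u_{n-2+r}$ |
| loader $L_r$ | old | $X(s-1,\Lambda+(r-1)m+q)$ | $\sigma u_{r+2}$ |
| first station of $u_r$ | old | copy of $L_r$ | $\sigma u_r$ |
| first station of a gate | new | the argument of the gate | $\sigma$ times its value |
| second station of either | new | copy of the first | $u_r$, or the value |

Gates and $u_1,u_2$ are always read from their second stations. The surrounding padding supplies the extension $\bar z$. The probe reads $u_3,\dots,u_n$ from the line and the buffers. New stations thus read only cells to their left.

Suppose that the stations behave as in the table, that the line moves left by $2m$ in each frame, and that its last two words are refilled from the previous buffers. Then frame $s$ displays the machine after $s$ steps. We now choose weights that make this happen.

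**Taps.** The *field* at $(s,p)$ is $Y=\sigma^s\sum_ia_ix_{s\Lambda+p-i}$, so $X(s,p)=\operatorname{sgn}Y$ whenever $Y\ne0$. The $a_i$ are sums of *taps*, each with an offset $d$ and a weight $\omega>0$:

- An *old* tap adds $\sigma\omega$ to $a_{\Lambda-d}$. It contributes $\omega X(s-1,p+d)$ to $Y$.
- A *new* tap has $d<0$ and adds $\sigma\omega$ to $a_{-d}$. It contributes $\sigma\omega X(s,p+d)$.

Write $\hat\omega=\omega$ for an old tap and $\hat\omega=\sigma\omega$ for a new one. The taps consist of wires, one main tap, and bundles.

**Wires.** Let $\lambda=1/100$ and $\varepsilon=\lambda/(10M)$. Give level 1 to the rear stations, level 3 to $L_1$, level 4 to the first station of the probe, and level 2 to all other front stations. For $\ell\le4$ let $S_\ell$ be the total size of the forms of level $\ell$, and let $S_5=k$. Put
$$\eta_0=\varepsilon,\qquad \eta_\ell=\frac{\eta_{\ell-1}}{10S_\ell},\qquad \delta=\frac{\eta_1}{12M},\qquad \kappa=\frac{\eta_1}{10}.$$
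Since $S_1=R+2$, the numbers $\delta$ and $\kappa$ depend only on $M$. The *wires* are the following taps.

- Two old *output wires* have weight $\lambda$ and offsets $g_{B_1}-g_1$ and $g_{B_2}-g_1-m$.
- Each inner station $i$ has an old *edge wire* of weight $\varepsilon/2$ and offset $g_j-g_i$. Here $j$ is a front marker if $i$ is rear, and a rear marker if $i$ is front.
- Each nonzero term $\varphi_d$ of a form of level $\ell$ gives a *wire of level $\ell$*. It has the type of its station, offset $d$ and weight $\eta_\ell\varphi_d$.
- The *wires of level 5* are new taps of weight $\eta_5$ and offsets $-1,\dots,-k$. They ensure that $\sigma a_i>0$ for every $i$.

The wires of levels greater than $\ell$ have total weight at most $\eta_\ell/9$. The wires other than the output wires have total weight at most $M\varepsilon=\lambda/10$.

The *main tap* is old, with offset $2m$ and weight
$$W=1-\sum_{\text{wires}}(-1)^d\hat\omega,\qquad |W-1|\le2.1\lambda .$$
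We call the cell $(s-1,p+2m)$ that it reads the *predecessor* of $(s,p)$.

**Bundles.** Define
$$\tau(q)=\tfrac1h\,\#\{0\le r<h:\ 0\le q+2r<m\}=\max\big(0,\ 1-|\lfloor q/2\rfloor|/h\big),$$
$$\Pi_1(q)=\tau(q)+\tau(q-m),\qquad \Pi_2(q)=\Pi_1(q)+\tau(q-2m).$$
For $r=1,2$, the function $\Pi_r$ takes values in $[0,1]$, equals $1$ on $[0,rm+2)$, and vanishes outside $[-m+2,(r+1)m)$.

For an inner station $i$ of level $\ell$ put
$$\gamma_i'=\sigma_i\eta_\ell\Big(\gamma+\sum_d(-1)^d\varphi_d\Big),\qquad \rho_i=1-\varepsilon-\gamma'_i,$$
so that $|\gamma_i'|\le\varepsilon/10$. Every station has a *profile* $\beta_i(q)=\sum_cb_c\,\tau(q-c)$, a sum of pulses with centres $c$ and amplitudes $b_c$. Its principal part is
$$\begin{cases}-(1-\lambda)\,\Pi_2(q)&\text{at the entry},\\ -\rho_i\,\Pi_1(q)+(1+\rho_i)\,\Pi_1(q+2m+1)&\text{at an inner station},\\ 2\,\Pi_2(q+1)&\text{at the exit}.\end{cases}$$

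Let $b$ be the sum of the amplitudes of the principal part, so $|b|\le6$. Complete the profile with 24 pulses of amplitude $-b/24$. Their centres are $2mr$ for $3\le r\le26$ if $b>0$, and $2mr+1$ otherwise. These pulses have disjoint supports, so their sum has absolute value at most $1/4$, and it vanishes for $q<5m$. Every profile now satisfies
$$\sum_cb_c=0,\qquad \sum_c|b_c|\le12,\qquad (-1)^c|b_c|=-b_c.\tag{1}$$

The rear markers *drive* the entry and the front stations. The front markers drive the exit and the rear stations. If marker $j$ drives station $i$, the *bundle* $j\to i$ consists of the old taps with
$$\text{offset } g_j-g_i-c+2r\quad\text{and weight }\ \frac{|b_c|}{2Rh},$$
for every pulse $c$ of $\beta_i$ and $0\le r<h$. A bundle has total weight at most $6/R$, and there are $MR$ bundles. All old taps have $|d|\le8QD$, so all lags lie in $[1,k]$.

**Lemma B.1.** *The bundle $j\to i$ contributes $0$ if it reads only padding. It contributes at most $6\delta/R$ in absolute value if it reads only one line of $\delta$-balanced words. At $p=g_i+q$ it contributes $\nu(q)\beta_i(q)/R$ if it reads only marker $j$ and padding.*

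*Proof.* On padding the contribution is $\frac{\nu(p)}{2R}\sum_c(-1)^c|b_c|$, which is $0$ by (1). In a line, the $h$ taps of one pulse read one parity class in intervals of at most two words. Their average therefore has absolute value at most $\delta$. In the last case that average is $\nu(q-c)(1-2\tau(q-c))$. By (1), the pulse contributes $\nu(q)\,b_c\,(\tau(q-c)-\frac12)/R$. Sum over $c$. ∎

**Interference.** Apart from the probe's wires and those of level 5, every bundle or wire is a *link* $j\to l$: its offsets are within $60m$ of $g_j-g_l$, for a source $j$ and a target $l\ne j$. The source of a loader's wire is the exit.

We index time by pairs $(s,p)$ with $\Lambda/2\le p<3\Lambda/2$. Say that $p$ is *near* station $i$ if $|p-g_i|\le100m$. A link $j\to l$ *touches* station $r$ if $p+g_j-g_l$ is near $r$.

**Lemma B.2.**

1. *If $p$ is near $i$, the links that touch a station are exactly those with target $i$, and each touches only its source.*
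2. *If $p$ is near no station, at most two bundles touch a station.*
3. *A link that touches no station reads only padding or only one line. If $p$ is near an inner station $i$, it reads only padding, with two exceptions: the bundles into the exit when $i$ is rear, and the level-3 wire when $i=L_2$.*

*Proof.* A sum of at most three of the $\alpha_i$ determines its terms: reduce modulo $Q$ and read the digits in base 4.

In part 1, touching gives $|g_i+g_j-g_l-g_r|\le200m<D$. Hence $\alpha_i+\alpha_j=\alpha_l+\alpha_r$, and $j\ne l$ forces $l=i$ and $r=j$. The converse is immediate.

In part 2, a touching triple $(j,l,r)$ has $r\ne j$, since otherwise $p$ is near $l$. Two touching triples satisfy $\alpha_l+\alpha_r+\alpha_{j'}=\alpha_{l'}+\alpha_{r'}+\alpha_j$. As $j\notin\{l,r\}$, we get $j'=j$ and $l'\in\{l,r\}$.

In part 3, the link reads within $60m$ of the point $p+g_j-g_l$, which is more than $100m$ from every station. If that point lies between $g_1$ and $g_M$, the link reads only padding. Otherwise it reads only the line before the entry or only the line after the exit, because $nm\ge100QD$.

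Now let $p$ be near an inner station $i$. The difference $\chi_j-\chi_l$ is $6$ for links into the entry, $-7$ for links into the exit, $7$ for links from the exit to a loader, and $0$ or $\pm2$ otherwise. Since $2\cdot4^M\le Q/8$, the point lies between $g_1$ and $g_M$ whenever $1\le\chi_i+\chi_j-\chi_l\le14$. This fails only for $6-7$ and $8+7$. The first case is the first exception. In the second case the point is within $100m$ of $g_M+g_i-g_l$, with $l$ a loader and $i\ne l$. It lies before the exit unless $l=L_1$ and $i=L_2$. ∎

**Proof of Lemma 3.3.** For use in Appendix C we prove slightly more. We allow an arbitrary *disturbance* of absolute value at most $\kappa$ to be added to the field, provided it vanishes near front stations.

Give frame $0$ its intended content for the initial configuration, as in the last column of the table. Set $X(-1,p)=X(0,p)$ for $0\le p<\Lambda$, and choose earlier tokens arbitrarily. Generation starts at time $\Lambda$. We show by induction on time that each cell receives its intended value. Frame $-1$ will matter only through the coarse estimate (3) below, which needs just its padding, markers and balanced line.

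If $p$ is near station $i$, put $q=p-g_i$ and $\beta=\beta_i(q)$. Otherwise put $\beta=0$. Write $\nu=\nu(p)$ and $e_0=e(s-1,p+2m)$. Near a station, Lemmas B.1 and B.2 and the choice of $W$ give
$$Y=(1+\beta)\nu+We_0+\sum_{\text{wires}}\hat\omega\,e+E.\tag{2}$$
Here $e$ is evaluated at the cell the wire reads, so a wire that reads padding contributes nothing. The error $E$ consists of the disturbance and the bundles that read a line. Thus $|E|\le6M\delta+\kappa=0.6\,\eta_1$, and $E=0$ near front stations.

At every position we also have
$$|Y-X(s-1,p+2m)-\beta\nu|\le4.2\lambda+\tfrac{12}R+0.6\,\eta_1<\tfrac14 .\tag{3}$$
This has three consequences:

- (a) If $|\beta|\le\frac14$, the cell copies its predecessor.
- (b) If $\beta\ge\frac32$, the cell becomes $\nu$.
- (c) If the predecessor is padding and $\beta\ge-\frac14$, the cell becomes $\nu$.

*Away from the stations.* By (a), the line moves left by $2m$ and padding is preserved.

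*The exit.* For $q<0$ use (c). For $0\le q<2m$ we have $\beta=2$, so (b) applies. Junk cells need no check. For $p\ge\Lambda$ the principal part of the profile vanishes, and (a) shifts the line of the next frame.

*The entry.* Outside $-m\le q<3m$ use (a). Inside this range, the terms of (2) from $E$ and from wires other than the output wires have a sum $E'$ with $|E'|\le\lambda/5+0.6\,\eta_1<\lambda/2$.

If $0\le q<2m$, then $e_0=0$ and $1+\beta=\lambda$. One output wire reads padding and the other reads the required buffer bit $z$. Hence
$$Y=\lambda\nu+\lambda(z-\nu)+E'=\lambda z+E',$$
and the cell becomes $z$.

For the other $q$ in the range, both output wires read padding and $\lambda\le1+\beta\le1$. If $e_0=0$, then $\nu Y>\lambda/2$. If $e_0=-2\nu$, then $\nu Y<1-2W+\lambda/2<0$. In both cases the cell copies its predecessor, as required.

*An inner station $i$ of level $\ell$.* For $q<-2m$ and for $q\ge2m$ use (c). For $-2m\le q<-m$ we have $\beta=1+\rho_i$, so (b) erases the shifted image of the previous word.

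Let $-m\le q<2m$. The predecessor is padding, so $e_0=0$. By Lemma B.2, padding is also read by the output wires, by the edge wires of other stations, and by the wires of level at most $\ell$ of other stations. The one exceptional wire in that lemma has level 3, whereas $L_2$ has level 2. The probe's wires have level at most $\ell$ only at their own station.

The wires of higher levels, together with $E$, contribute an error $E''$. It is at most $2\eta_\ell/9$ in absolute value at a front station, and at most $(2/9+0.6)\eta_1$ at a rear station. In both cases $|E''|<\eta_\ell$. The station's own edge wire contributes $-\varepsilon\nu$ for $0\le q<m$, and $0$ otherwise.

For $0\le q<m$ we have $\beta=-\rho_i$. Substituting in (2) and using the definition of $\gamma_i'$,
$$Y=\gamma_i'\nu+\sigma_i\eta_\ell\sum_d\varphi_d\,e(s',p+d)+E''=\sigma_i\eta_\ell f_i(q)+E''.$$
In every lane whose value is prescribed, $f_i(q)$ is a nonzero integer. The cell therefore becomes $\sigma_i\operatorname{sgn}f_i(q)$.

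For $-m\le q<0$ and $m\le q<2m$ we have $\beta\ge-\rho_i$, so
$$\nu Y\ge\varepsilon-|\gamma_i'|-2\eta_\ell S_\ell-\eta_\ell\ge0.6\,\varepsilon>0,$$
and the cell remains padding. This covers all positions and completes the induction. ∎

## C Missing Proofs in Section 3

### C.1 Proof of Theorem 3.4

Take the drum machine of Lemma 3.1. At each checkpoint, let it read from $U_{n-1}$ and then spend exactly one step in a special flag state. Lemma 3.2 gives a queue machine whose numbers of registers and gates depend only on the generator. These numbers fix $\delta$ in Lemma 3.3, and $\delta$ then fixes $m=\Theta(\log N)$ in Lemma 3.1. For large $N$, the number $n$ is large enough for Lemma 3.3. The required window is $nm+O(m)=N+O(\log N)$, and Appendix A bounds the weights.

The flag is a lane of the register of the flag state. A flagged frame directly follows the read from $U_{n-1}$, so its queue is $U_0,\dots,U_{n-1}$ in this order. Each state bit is the product of a lane of some $U_a$ and the same lane of the mask. Both are at fixed positions, and the factors $\sigma^s$ cancel in the product. The slowdown is $\mathrm{poly}(N)$ by Lemmas 3.1 and 3.2. ∎

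### C.2 Proof of Theorem 3.5

Throughout, $N=k-\lceil C'\log k\rceil$ for a sufficiently large constant $C'$, so $2^N=2^k/k^{O(1)}$.

**Part 1.** Apply Theorem 3.4 to $y\leftarrow5y+1\bmod2^N$. Each of the $2^N$ states is displayed in infinitely many frames, and different states require different token strings. A sequence of period $P$ has at most $P$ distinct substrings of any given length. The eventual period is therefore at least $2^N$.

Next, apply the theorem to a counter that starts at $0$ and stays at $2^N-1$ once it gets there. The value $2^N-2$ is displayed in exactly one flagged frame, whose index is at least $2^N-2$. Every flagged frame that starts after the transient recurs infinitely often as a flagged frame. So this frame starts during the transient, which thus has length at least $2^{N-1}$. Both constructions work for either sign.

**Part 2.** For positive weights, the map $F$ from one window to the next is monotone. Suppose $y$ lies on a cycle of length $P$ and $y\le F^r(y)$. Then $y\le F^r(y)\le\dots\le F^{rP}(y)=y$, so $F^r(y)=y$. Every cycle is therefore an antichain. By Sperner's theorem, an antichain in $\{\pm1\}^k$ has at most $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt k$ elements.

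**Part 3.** Let $\sigma=+1$. Use a drum machine that counts through all $2^N$ values as in Lemma 3.1, and then overwrites every memory word with a word $z^*$ stored on a tape. This fixes $M$, $\delta$ and $\kappa$. The taps of Appendix B.2 have total weight at most $A_0=6M+2$. Put $A=8A_0/\delta$, and choose constants $\delta'\le\delta$ and $Q\ge4^{M+2}$ with
$$A(\delta'+M/Q)\le\kappa .$$

Run the counting phase with $\delta'$-balanced words. In each parity class of $z^*$, let the first $\lceil\delta h/3\rceil$ lanes be $+1$ and let the rest alternate. For large $m$, this word is $\delta$-balanced and has sum at least $\delta m/4$.

Add to the field the term
$$\Phi_t(x)=\frac{A}{QD}\sum_{3QD<i\le4QD}x_{t-i}.$$
The result is an excitatory neuron. Let $x$ be its output. Let $x'$ be the sequence obtained from the same initial window when $\Phi_t$ is replaced by $\min(\Phi_t,\kappa)$. Both rules are monotone and the first dominates the second, so $x_t\ge x'_t$ for all $t$.

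We claim that $x'$ follows the intended run. Suppose it has done so before time $t$. Near a front station, $\Phi_t$ reads an even number of consecutive padding cells between the entry and the rear stations, so it vanishes. At any position, the cells it reads consist of whole line words, at most two partial line words, station words, junk and intervals of padding. Everything except the whole line words has total at most $6Mm$ in absolute value. Hence $|\Phi_t(x')|\le A(\delta'+M/Q)\le\kappa$ during the counting phase. Afterwards we still have $\Phi_t(x')\ge-\kappa$, since $z^*$ has positive sum. The clipped term is thus a disturbance of the kind allowed in the proof of Lemma 3.3, and the claim follows by induction.

During the counting phase no clipping occurs, so $x=x'$. This phase lasts at least $2^N$ frames, each of which contains a token $-1$.

In some later frame, the line of $x'$ consists entirely of copies of $z^*$. At its positions $4QD\le p<(n-4)m$,
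$$\Phi_t(x)\ge\Phi_t(x')\ge A\Big(\frac\delta4-\frac{3m}{QD}\Big)\ge2A_0-\kappa>A_0 .$$
So $x_t=+1$ at more than $4QD$ consecutive times. From then on $\Phi_t(x)=A>A_0$, and $x_t=+1$ forever. The neuron therefore reaches the all-true fixed point, after a transient of length at least $2^N$. ∎
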